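\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\smallskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PT}{\mathcal{P}_T}

\begin{document}

\title{\LARGE Minimal Sensor Placement for Target States under\\ Unknown Inputs: A Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many dedicated sensors are needed to reconstruct a prescribed set of target states of a linear network driven by unknown inputs. The weights are generic, each input acts on one node, and any node may be measured. We first show that every solution can be extended, by at most doubling its size, to one that measures the whole boundary of an input-free region. For undirected networks of maximum degree $\Delta$ in which all nodes have self-dynamics, this leads to a polynomial-time algorithm with approximation ratio $2\sqrt{\Delta}+3$, and with ratio $7$ if the network is planar. The exponent is optimal: for every $\varepsilon>0$ and every sufficiently large $\Delta$, the ratio $\Delta^{1/2-\varepsilon}$ is NP-hard to achieve. These statements hold for independent, symmetric and Laplacian weights. For arbitrary digraphs on $n$ nodes with independent weights, we give an $O(\sqrt{n\log n})$-approximation. We also prove that the ratio $2^{\log^{1-\varepsilon}n}$ is NP-hard to achieve, even when all in-degrees and out-degrees are at most two.
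\end{abstract}

\section{Introduction}

Structural observability \cite{lin} asks whether the graph of a linear system allows its state to be reconstructed for almost all values of the weights. When the inputs are known and the entire state is wanted, a smallest set of dedicated sensors can be found in polynomial time \cite{pequito}. In a large network, however, some inputs are disturbances or attacks that the observer does not know, and often only a few states are of interest.

Each of these two features has its own literature. For unknown inputs, graph conditions for generic state and input observability (GSIO) were given in \cite{bouk07}. Cheng, Zhang, Al and Xia \cite{cheng} proved that minimizing the number of dedicated sensors for GSIO is NP-hard, and they gave bounds and a heuristic. Sensors for reconstructing the inputs alone are studied in \cite{kahl}, and node selection for disturbance decoupling in \cite{lebon}. For target states with known inputs, sensor placement is related to set cover and is treated by greedy algorithms \cite{montanari,zhang}. When both features are present, Boukhobza and coauthors gave graph conditions for a given placement and studied where sensors should be added \cite{bouk09,bouk10}.

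The minimum placement problem for target states under unknown inputs is posed as future work in \cite{cheng}. To our knowledge, no approximation guarantee was available for it beyond the one obtained by measuring every target. This paper determines the exponent of its approximation ratio in terms of the degree for undirected networks, and gives upper and lower bounds for digraphs. Throughout, inputs are dedicated and every node can be measured at unit cost. A network is called self-damped if all nodes have self-dynamics. The contributions are the following.

\begin{itemize}
\item We prove a decoupling principle (Theorem~\ref{th.dec}). For self-damped networks, the optimum is within a factor two of the size of a smallest placement that measures the boundary of an input-free region and observes the targets inside it.
\item We prove that the ratio $\Delta^{1/2-\varepsilon}$ is NP-hard for self-damped undirected networks of sufficiently large maximum degree $\Delta$. For digraphs, the ratio $2^{\log^{1-\varepsilon}n}$ is NP-hard even when in-degrees and out-degrees are at most two (Theorem~\ref{th.hard}).
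\item We match the first bound in the exponent by a $(2\sqrt\Delta+3)$-approximation for self-damped undirected networks. Its ratio is $7$ on planar networks of any degree (Theorem~\ref{th.und}). The upper and lower bounds also hold for symmetric and for Laplacian weights.
\item We give an $O(\sqrt{n\log n})$-approximation for every zero-nonzero pattern of the state matrix (Theorem~\ref{th.dir}).
\end{itemize}

With known inputs a logarithmic ratio is attainable (Remark~\ref{rem.known}), so the second result shows that unknown inputs change the nature of the problem. The reason is that one sensor placed where many targets meet can observe all of them, but only after the unknown signals entering that node have been dealt with. Different meeting points can share this expense.

Several tools are borrowed. The reductions encode monotone formulas of depth three, equivalently red-blue set cover \cite{carr,ds}. They rest on theorems of Dinur and Safra \cite{ds} and of Minzer and Zheng \cite{mz}. Degree reduction by expanders follows \cite{mr}, and the trade-off between alphabet size and degree follows \cite{laek}. The first algorithm uses frequency-based rounding as in \cite{iwata}. The second combines rounding with a hitting set as in \cite{dk}. Square-root ratios are also known for red-blue set cover \cite{peleg} and for secluded paths \cite{secluded}, where the cost is likewise the size of a neighborhood.

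Section~\ref{sec.pro} states the problem and Section~\ref{sec.pre} collects preliminaries. Section~\ref{sec.main} contains the decoupling principle, the hardness results and the two algorithms. Section~\ref{sec.ex} works out an example, and Section~\ref{sec.con} concludes.

\section{Problem formulation}\label{sec.pro}

Let $V=\{1,\dots,n\}$ and consider
\begin{equation}\label{eq.sys}
\dot x=Ax+\sum_{i\in U}e_iu_i,\qquad y=x_S .
\end{equation}
Here $U\subseteq V$ is the set of nodes driven by unknown inputs, $S\subseteq V$ is the set of measured nodes, and $x_S=(x_v)_{v\in S}$. All signals are smooth functions on $[0,\infty)$.

The digraph $G=(V,E)$ has an edge $(j,i)$, $j\ne i$, when $A_{ij}$ is allowed to be nonzero. It is \emph{undirected} if $E$ is symmetric, and then $\Delta$ is the largest number of neighbors of a node. Self-loops are never counted in degrees. We consider three models for $A$.
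\begin{itemize}
\item[W1)] \emph{Independent weights.} Each edge carries its own free parameter. So does $A_{ii}$ for the nodes in a given set, which are said to have self-loops. All other entries are zero.
\item[W2)] \emph{Symmetric weights.} $G$ is undirected, $A=A^{\top}$, and the edge weights and all diagonal entries are free.
\item[W3)] \emph{Laplacian weights.} $G$ is undirected and $-A$ is its Laplacian, with free edge weights.
\end{itemize}
The \emph{self-damped} models are W2, W3, and W1 with a self-loop at every node. ``Almost all weights'' refers to Lebesgue measure on the free parameters.

\begin{definition}
Let $T\subseteq V$ be a set of $m\ge1$ targets. For a given $A$, the set $S$ \emph{observes} $T$ if every trajectory of (\ref{eq.sys}) with $y\equiv0$ has $x_T\equiv0$. The set $S$ is \emph{feasible} if it observes $T$ for almost all weights.
\end{definition}

\begin{assumption}\label{as}
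As written in (\ref{eq.sys}), each input drives one node and each sensor measures one node. Every node may be measured, at unit cost.
\end{assumption}

\textit{\textbf{Problem} ($\PT$):} Given $G$, $U$, $T$ and the weight model, find
\[
\OPT=\min\{|S| : S\subseteq V \text{ is feasible}\}.
\]

The set $S=T$ is feasible, so $1\le\OPT\le m$. For $T=V$ in model W1, $\PT$ is the minimal GSIO problem of \cite{cheng} with dedicated inputs.

\begin{remark}
In model W1, Assumption~\ref{as} also covers an arbitrary structured input matrix $B$, provided that inputs may be measured as in problem $\mathcal P''$ of \cite{cheng}. Represent each input by a new node of $U$ whose outgoing edges follow its column of $B$. The state of that node is an arbitrary signal.
\end{remark}

\section{Preliminaries}\label{sec.pre}

For $R\subseteq V$, let $G[R]$ be the induced subgraph and $A_{RR}$ the principal submatrix. Define
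\begin{align*}
\partial R&=\{u\notin R:(u,v)\in E\text{ for some }v\in R\},\\
\partial^{+}R&=\{v\notin R:(u,v)\in E\text{ for some }u\in R\}.
\end{align*}
Note that $\partial(R\cup R')\subseteq\partial R\cup\partial R'$. Paths may have length zero. For $z\in\RR^V$ we write $z(R)=\sum_{v\in R}z_v$.

Let $P(s)$ consist of the rows of $sI-A$ indexed by $V\setminus U$. The inputs can absorb the other equations, so the state trajectories of (\ref{eq.sys}) are exactly the solutions of $P(\frac{d}{d\tau})x=0$. Let $P_S(s)$ be $P(s)$ with the columns in $S$ deleted. Let $\mathcal B_S$ be the bipartite graph on the rows and columns of $P_S$ in which row $i$ and column $j$ are adjacent if $i=j$ or $(j,i)\in E$.

Let $M$ be the quotient of $\RR[s]^V$ by the row module of $P$. Write $\xi_v\in M$ for the class of the $v$th unit vector, and $\langle S\rangle$ for the submodule generated by $\{\xi_v:v\in S\}$. Then $M/\langle S\rangle$ is presented by $P_S$. The next lemma is a standard consequence of the Smith form.

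\begin{lemma}\cite{pw}\label{le.mod}
1) A polynomial matrix of full row rank over $\RR(s)$ defines a surjective differential operator on smooth signals.
2) For $p\in\RR[s]$, the signal $p(\frac d{d\tau})x_t$ vanishes on all trajectories with $x_S\equiv0$ if and only if $p\,\xi_t\in\langle S\rangle$.
\end{lemma}

We need the following part of the Dulmage--Mendelsohn decomposition.

\begin{lemma}\cite{murota}\label{le.dm}
In a bipartite graph, let $H$ be the set of columns missed by at least one maximum matching, and let $N(H)$ be the set of rows adjacent to $H$. Every maximum matching matches all of $N(H)$ into $H$, and matches all columns outside $H$ to rows outside $N(H)$.
\end{lemma}

The next two lemmas are classical for W1 \cite{lin,murota}, and versions for dependent weights appear in \cite{menara,goldin}. We include short proofs covering all three models.

\begin{lemma}\label{le.rank}
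For almost all weights, every square submatrix of $P(s)$ whose rows and columns have a perfect matching in $\mathcal B_\emptyset$ is nonsingular over $\RR(s)$.
\end{lemma}
\begin{pf}
It suffices to find one choice of weights for each submatrix. Read a matched pair (column $j$, row $i$) as an arc from $j$ to $i$. The matching splits into disjoint paths and cycles, where cycles may have length one. Give weight one to the path edges and set all other parameters to zero. In W2, use the resulting matrix of W3.

The submatrix becomes block diagonal. Each node of a cycle contributes the block $s$. A path $v_0,\dots,v_k$ contributes the block with rows $v_1,\dots,v_k$ and columns $v_0,\dots,v_{k-1}$, which is triangular with diagonal entries $-1$.
\end{pf}

\begin{lemma}\label{le.obs}
Let $S\subseteq R\subseteq V$, and suppose that every node of $R$ has a path in $G[R]$ to $S$. For almost all weights, the system $\dot x_R=A_{RR}x_R$ with output $x_S$ has no nonzero unobservable eigenvalue. In the self-damped models it is observable.
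\end{lemma}
\begin{pf}
\emph{Model W1.} Fix a nonempty $W\subseteq R\setminus S$. Consider $A_{RR}x=\lambda x$ over $\mathbb C$, where $x$ has support $W$ and $\lambda\ne0$. For fixed $(\lambda,x)$, each row in $W\cup(\partial^+W\cap R)$ is either inconsistent or imposes a nontrivial affine equation on the parameters of that row. There are at least $|W|+1$ such rows, because $W$ has a path to $S$. Up to scaling of $x$, the pairs $(\lambda,x)$ form a set of dimension $|W|$. Hence the weights that admit such a pair lie in a proper algebraic variety. If all nodes have self-loops, the same count includes $\lambda=0$.

\emph{Models W2 and W3.} Treating components separately, we may assume that $G[R]$ is connected and $S=\{v\}$. One observable example in W3 suffices. Give weight zero to all edges of $G$ outside a spanning tree of $G[R]$. Grow this tree from $v$ one leaf at a time, maintaining that every Laplacian eigenvector is nonzero at $v$.

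Attach the new leaf with a small positive weight. The nonzero eigenvalues of the old tree are simple, so their perturbed eigenvectors remain nonzero at $v$. The eigenvalue zero is simple, with eigenvector $\mathbf 1$. The remaining unit eigenvector is orthogonal to $\mathbf 1$. As the weight tends to zero, it approaches the plane spanned by the indicator vectors of the old tree and of the new leaf. The unit vectors of this plane that are orthogonal to $\mathbf 1$ are nonzero at $v$. So the property persists, and the PBH test gives observability.
\end{pf}

Both algorithms use vectors $c,z\in[0,1]^V$ such that
\begin{equation}\label{eq.lp}
c_v=0\ \ (v\in U),\qquad c_u+z_u\ge c_v\ \ ((u,v)\in E).
\end{equation}
For $\theta\ge0$ put $R_\theta=\{v:c_v>\theta\}$, a subset of $V\setminus U$.

\begin{lemma}\label{le.round}
If (\ref{eq.lp}) holds and $\theta$ is uniform on an interval of length $\lambda$ in $[0,\infty)$, then $\mathbb E|\partial R_\theta|\le z(V)/\lambda$.
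\end{lemma}
\begin{pf}
If $u\in\partial R_\theta$, then $c_u\le\theta<c_u+z_u$.
\end{pf}

\section{Main results}\label{sec.main}

\subsection{Decoupled Sensor Placements}

\begin{definition}
A set $S\subseteq V$ is \emph{decoupled}, with \emph{region} $R\subseteq V\setminus U$, if
\begin{itemize}
\item[1)] $\partial R\subseteq S$, and
\item[2)] every target outside $S$ lies in $R$ and has a path in $G[R]$ to a node of $S\cap R$.
\end{itemize}
Let $\Phi$ be the minimum size of a decoupled set.
\end{definition}

This notion depends only on $G$, $U$ and $T$. The region of a decoupled set is driven only by measured signals. A general feasible set can instead eliminate unknown signals by combining many outputs and their derivatives. The next theorem shows that this saves at most half of the sensors.

\begin{theorem}\label{th.dec}
In each of the models W1--W3 the following hold.
\begin{itemize}
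\item[1)] For every feasible $S$ there are $R\subseteq V\setminus U$ and $Z\subseteq V$ such that
\[
|Z|\le|S|,\qquad \partial R\subseteq Z,\qquad T\subseteq R\cup Z,
\]
and $S\cup Z$ is decoupled with region $R$. Hence $\Phi\le2\,\OPT$.
\item[2)] If the model is self-damped, every decoupled set is feasible. Hence $\OPT\le\Phi\le2\,\OPT$.
\item[3)] In model W1 with arbitrary self-loops, a decoupled set can be made feasible in polynomial time by adding at most $\OPT$ targets.
\end{itemize}
\end{theorem}

\begin{pf}
1) Fix weights for which $S$ observes $T$ and Lemma~\ref{le.rank} holds. Let $H\subseteq V\setminus S$ be given by Lemma~\ref{le.dm} for $\mathcal B_S$, and set
\[
R=(V\setminus U)\setminus N(H),\qquad Z=V\setminus(H\cup R).
\]
No row in $R$ is adjacent to a column in $H$. Thus $R\cap H=\emptyset$ and $\partial R\subseteq Z$. The $n-|S|-|H|$ columns outside $H$ are matched into $R$. Therefore $|Z|=n-|H|-|R|\le|S|$.

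Suppose that a target $t$ lies in $H$. A maximum matching that misses $t$ matches $N(H)$ into $H\setminus\{t\}$. By Lemma~\ref{le.rank}, the block of $P$ with these rows and columns has full row rank. Set $x_t\equiv1$, and $x_v\equiv0$ for $v\notin H$. By Lemma~\ref{le.mod}, the equations in $N(H)$ can be solved for $x_{H\setminus\{t\}}$. The equations in $R$ do not involve $x_H$, so they hold as well. This trajectory has $y\equiv0$, a contradiction. Hence $T\subseteq R\cup Z$.

Next suppose that a target $t\in R$ has no path in $G[R]$ to $S\cap R$. Set $x_R(\tau)=\exp(A_{RR}\tau)e_t$ and $x_Z\equiv0$. Then $x_S\equiv0$ and the equations in $R$ hold. The block with rows $N(H)$ and columns $H$ has full row rank, so the other equations can be solved for $x_H$. Since $x_t(0)=1$, this is again a contradiction. Thus $S\cup Z$ is decoupled.

2) Let $S$ be decoupled with region $R$. Let $R'$ be the set of nodes with a path in $G[R]$ to $S\cap R$. Then $\partial R'\subseteq\partial R\subseteq S$ and $T\subseteq R'\cup S$. If $y\equiv0$, then $\dot x_{R'}=A_{R'R'}x_{R'}$ and $x_{S\cap R'}\equiv0$. Lemma~\ref{le.obs} gives $x_{R'}\equiv0$ for almost all weights.

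3) Let $S$ be decoupled, and let $S^*$ be an optimal feasible set. The following argument holds for almost all weights. As in 2), $y\equiv0$ forces $x_{R'}$ into the unobservable subspace, on which $A_{R'R'}$ is nilpotent by Lemma~\ref{le.obs}. By Lemma~\ref{le.mod}, $s^n\xi_t\in\langle S\rangle$ for all $t\in T$.

For $T'\subseteq T$, let $K(T')$ be the image of $\langle T'\rangle$ in $M/\langle S\rangle$. The set $S\cup T'$ observes $T$ exactly when $K(T')=K(T)$. The module $K(T)$ is contained in the image of $\langle S^*\rangle$. Over a principal ideal domain, a submodule of a module with $k$ generators can be generated by $k$ elements. So $K(T)$ can be generated by $\OPT$ elements.

Moreover, $K(T)$ is a module over the local ring $\RR[s]/(s^n)$. By Nakayama's lemma, all its inclusion-minimal generating sets have the same size. Thus every inclusion-minimal $T'$ with $K(T')=K(T)$ has $|T'|\le\OPT$.

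Such a set is found by deleting targets one at a time, so it remains to test $K(T')=K(T)$. For $X\subseteq V$, let $\omega(X)$ be the real dimension of the submodule of $M/\langle X\rangle$ annihilated by powers of $s$. Since $s^nK(T')=0$,
\[
\omega(S\cup T')=\omega(S)-\dim_{\RR}K(T').
\]
The test is therefore $\omega(S\cup T')=\omega(S\cup T)$.

By the Smith form, $\omega(X)$ is the least order of vanishing at $s=0$ among the minors of $P_X$ whose size equals its rank. In $\mathcal B_X$, give cost one to the diagonal positions without a self-loop, and cost zero to all other positions. The term of a matching in a minor vanishes to an order equal to its cost. Its lowest coefficient is a monomial in the parameters, and this monomial determines the matching. No cancellation occurs, so $\omega(X)$ is the minimum cost of a maximum matching. This number does not depend on the weights and is computable in polynomial time.
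\end{pf}

\begin{remark}
The factor two is sharp. On the undirected path with nodes $1,2,3$, with $U=\{1\}$ and $T=V$, the set $\{3\}$ is feasible while $\Phi=2$. In the self-damped models, the subsystem $R'$ in part 2) is observable and has measured inputs, so it admits a Luenberger observer with arbitrary poles. Avoiding all differentiation of outputs thus costs at most twice the minimum number of sensors.
\end{remark}

\subsection{Complexity Analysis}

A \emph{formula} $F$ will mean a conjunction of clauses, where each clause is a nonempty disjunction of terms, and each term is a nonempty conjunction of unnegated variables. Terms in different clauses are counted separately. Let $w(F)$ be the least number of true variables in a satisfying assignment.

A \emph{projection game} with alphabet size $Q$ is a probability distribution on constraints $e=(a,b,\pi_e)$. Here $a$ is a left vertex, $b$ is a right vertex, and $\pi_e$ maps $[Q]=\{1,\dots,Q\}$ to itself. Labelings $\alpha,\beta$ of the two sides satisfy $e$ if $\pi_e(\alpha(a))=\beta(b)$. The \emph{value} of the game is the largest probability of satisfying a random constraint. We use three published results.

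\begin{lemma}\label{le.cite}
\begin{itemize}
\item[1)] \cite{ds} For every $\varepsilon>0$, it is NP-hard to approximate $w(F)$ within $2^{\log^{1-\varepsilon}|F|}$.
\item[2)] \cite{mz} For every $\varepsilon>0$, every sufficiently large power of two $Q$, and every $\delta>0$, it is NP-hard to distinguish projection games with alphabet size $Q$ and value at least $1-\delta$ from those with value at most $Q^{-1+\varepsilon}$.
\item[3)] \cite{mss,cohen} For $Q\ge3$ and every $N$, one can construct in polynomial time a $Q$-regular bipartite multigraph with $N$ vertices on each side whose nontrivial singular values are at most $2\sqrt Q$.
\end{itemize}
\end{lemma}

We first produce formulas whose gap is almost the square root of their degree.

\begin{lemma}\label{le.sparse}
Let $\varepsilon>0$ and let $Q$ be a sufficiently large power of two. Consider formulas with $J$ terms in total, $Q$ terms per clause, at most $Q^2$ variables per term, and at most $Q^2$ terms containing any one variable. It is NP-hard to distinguish $w(F)\le2J$ from $w(F)\ge JQ^{1-\varepsilon}/7$.
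\end{lemma}

\begin{pf}
Start from Lemma~\ref{le.cite}.2) with $\delta=1/(2Q)$. Call its two cases YES and NO.

\emph{Step 1: left degrees.} Draw a left vertex $a$ from its marginal distribution, and then draw $Q$ constraints independently, conditioned on their left vertex being $a$. Call the result a \emph{star}. As $Q$ is constant, there are polynomially many stars. By rounding their probabilities, construct a polynomial-size list of stars whose uniform distribution is within $Q^{-2}$ of this distribution in total variation.

Form a new game with one left vertex for each entry of the list, carrying the $Q$ constraints of that star. Let $J$ be the total number of its constraints, counted with repetition and weighted equally.

In the YES case, give each star the label of its original left vertex. The violated fraction is at most $\delta+Q^{-2}\le1/Q$.

In the NO case, fix a right labeling $\beta$. Let $s_a$ be the largest conditional probability that one label of $a$ satisfies a random constraint at $a$. Then $\mathbb E s_a\le Q^{-1+\varepsilon}$. If $X_\ell$ counts the constraints of a random star at $a$ that are satisfied by the label $\ell$, then
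\[
\mathbb E\max_\ell X_\ell\le\ln\sum_\ell\mathbb E\exp(X_\ell)\le\ln Q+2Qs_a .
\]
For large $Q$, the new game therefore has value at most
\begin{equation}\label{eq.val}
\frac{\ln Q}{Q}+2Q^{-1+\varepsilon}+Q^{-2}\le3Q^{-1+\varepsilon}.
\end{equation}

\emph{Step 2: the formula.} For a right vertex $b$ with $N_b\ge1$ constraints in the new game, create $N_b$ \emph{copies} of $b$. Join the constraints to the copies by the multigraph of Lemma~\ref{le.cite}.3). There are $J$ copies in all. The formula has a variable $X_{j,\sigma}$ for each copy $j$ and each $\sigma\in[Q]$. For each star it has the clause
\[
\bigvee_{\ell\in[Q]}\ \ \bigwedge_{e\text{ in the star}}\ \ \bigwedge_{j\text{ adjacent to }e}X_{j,\pi_e(\ell)} .
\]
There are $J/Q$ clauses and $J$ terms, each with at most $Q^2$ variables. A copy is adjacent to at most $Q$ constraints, each belonging to one star. So a variable occurs in at most $Q^2$ terms.

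\emph{Step 3: the YES case.} For each copy $j$ of each $b$, make $X_{j,\beta(b)}$ true. The terms selected by the left labeling then need at most $Q$ more variables for each of the at most $J/Q$ violated constraints. Hence $w(F)\le2J$.

\emph{Step 4: the NO case.} Take a satisfying assignment and select one true term in each clause. This labels the stars. Color each constraint $e$ by $\pi_e(\ell)$, where $\ell$ is the label of its star. Let $d_j$ be the number of colors adjacent to the copy $j$. At least $\sum_jd_j$ variables are true.

Let $p_{b\sigma}$ be the fraction of the constraints at $b$ that have color $\sigma$. Let $p_{j\sigma}$ be the corresponding fraction among the $Q$ edges at $j$. By Cauchy--Schwarz, $1/d_j\le\sum_\sigma p_{j\sigma}^2$. The singular value bound, applied to the indicator vector of color $\sigma$, gives
\[
\frac1{N_b}\sum_{j\text{ copy of }b}p_{j\sigma}^2\le p_{b\sigma}^2+\frac4Q\,p_{b\sigma}.
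\]
Summing over $\sigma$ and averaging over $b$,
\[
\frac1J\sum_j\frac1{d_j}\le\sum_b\frac{N_b}{J}\max_\sigma p_{b\sigma}+\frac4Q .
\]
The sum on the right is the fraction of constraints satisfied when each $b$ receives its most frequent color. By (\ref{eq.val}), the right side is at most $7Q^{-1+\varepsilon}$. The inequality between arithmetic and harmonic means yields $\sum_jd_j\ge JQ^{1-\varepsilon}/7$.
\end{pf}

\begin{lemma}\label{le.gadget}
Let $F$ have $J$ terms, each with at most $r$ variables. One can construct, in time polynomial in $|F|$ and $r$, each of the following instances with
\[
w(F)\le\Phi\le w(F)+J .
\]
\begin{itemize}
\item[1)] An undirected instance. Its maximum degree is at most $2r$ if every clause has at most $r$ terms and every variable occurs in at most $r$ terms.
\item[2)] A directed instance with all in-degrees and out-degrees at most two.
\end{itemize}
\end{lemma}

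\begin{pf}
1) Create a node of $U$ for each variable, a node for each term, and $r$ targets for each clause. Join each term to its variables and to all targets of its clause. The degree bound is immediate.

Given a satisfying assignment, measure its true variables and all $J$ terms. This set is decoupled, with the region consisting of all targets and one true term of each clause.

Conversely, let $S$ be decoupled with region $R$, and make the variables in $S$ true. If a clause has a term in $R$, all variables of this term lie in $\partial R\subseteq S$, so the clause is satisfied. If it has no term in $R$, its targets have no neighbors in $R$, so all $r$ of them belong to $S$. We can then satisfy the clause with at most $r$ more true variables. Thus $w(F)\le|S|$.

2) Again create a node of $U$ for each variable and $r$ targets for each clause. For each target and each term of its clause, create a directed path, called a \emph{lane}, with one node for each variable of the term. Then add three kinds of binary trees, each with its own new internal nodes:
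\begin{itemize}
\item an out-tree from each target to the first nodes of its lanes;
\item an out-tree from each variable to all lane nodes that represent it;
\item for each term, an in-tree from the last nodes of its $r$ lanes to a new node, its \emph{collector}.
\end{itemize}
All in-degrees and out-degrees are at most two. Below, lane nodes are not counted as parts of the trees.

Given a satisfying assignment, choose a true term in each clause. Measure the true variables and the collectors of the chosen terms. This set is decoupled. Its region consists of the targets with their trees, the lanes and in-trees of the chosen terms, and the trees of the true variables without their roots.

Conversely, let $S$ be decoupled with region $R$. Make a variable true if $S$ meets its tree, root included. The \emph{private part} of a target consists of the target, its tree and its lanes. The private parts and the variable trees are pairwise disjoint.

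If $S$ meets all $r$ private parts of a clause, satisfy that clause with at most $r$ more true variables. Otherwise some target has a path in $G[R]$ that leaves its private part, so one of its lanes lies entirely in $R$. For each variable of that lane, the tree path from the variable to the lane starts outside $R$ and ends in $R$. Hence the tree of the variable meets $\partial R\subseteq S$, and the clause is satisfied. Again $w(F)\le|S|$.
\end{pf}

\begin{theorem}\label{th.hard}
Fix $\varepsilon\in(0,1/2)$.
\begin{itemize}
\item[1)] For every sufficiently large $\Delta$, it is NP-hard to approximate $\PT$ within $\Delta^{1/2-\varepsilon}$ on undirected graphs of maximum degree at most $\Delta$. This holds in each self-damped model.
\item[2)] It is NP-hard to approximate $\PT$ within $2^{\log^{1-\varepsilon}n}$. This holds on undirected graphs in each self-damped model, and on digraphs with in-degrees and out-degrees at most two in the self-damped model W1.
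\end{itemize}
\end{theorem}

\begin{pf}
1) Let $Q$ be the largest power of two with $2Q^2\le\Delta$, so $Q>\sqrt{\Delta/8}$. Apply Lemma~\ref{le.gadget}.1), with $r=Q^2$, to the formulas of Lemma~\ref{le.sparse}. By Theorem~\ref{th.dec}, it is NP-hard to distinguish
\[
\OPT\le3J\quad\text{from}\quad\OPT\ge JQ^{1-\varepsilon}/14 .
\]
The gap $Q^{1-\varepsilon}/42$ exceeds $\Delta^{1/2-\varepsilon}$ when $\Delta$ is large.

2) Let $F$ have $J$ terms. Obtain $F'$ by replacing each variable with a conjunction of $J$ new variables. Then $F'$ has $J$ terms and $w(F')=Jw(F)\ge J$. By Theorem~\ref{th.dec}, both instances that Lemma~\ref{le.gadget} builds from $F'$ satisfy
\[
Jw(F)/2\le\OPT\le2Jw(F).
\]
Their size $n$ is polynomial in $|F|$. The stated ratio for $\PT$ would approximate $w(F)$ within $2^{O(\log^{1-\varepsilon}|F|)}$. This is NP-hard by Lemma~\ref{le.cite}.1) applied with $\varepsilon/2$.
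\end{pf}

\subsection{A Square-Root Algorithm for Undirected Networks}

The algorithm first measures a minimum separator between the inputs and the targets. This may leave many components that contain targets. A separator node can observe all components adjacent to it, provided that it is itself placed inside the region. A linear program decides which separator nodes to treat in this way.

\smallskip
\noindent\textbf{Algorithm 1} (undirected $G$).
\begin{enumerate}
\item Compute a smallest node set $Z_0$ meeting every path from $U$ to $T$. It may contain nodes of $U$ and $T$. Let $\mathcal C$ be the family of components of $G-Z_0$ that contain a target.
\item For each $f\in\{1,\dots,n\}$, call $C\in\mathcal C$ \emph{light} if $|\partial C|\le f$ and \emph{heavy} otherwise. Minimize
\[
f\,z(V)+\sum_{C\text{ light}}p_C
\]
over $c,z,p$ with entries in $[0,1]$, subject to (\ref{eq.lp}) and
\[
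p_C+c(\partial C)\ge1\qquad(C\text{ light}).
\]
\item For each $f$ and each distinct set $R_\theta$ with $0\le\theta<1/f$, form $S_{f,\theta}$ from $Z_0\cup\partial R_\theta$ by adding one node of each $C\in\mathcal C$ with $\partial C\cap R_\theta=\emptyset$.
\item Return a smallest $S_{f,\theta}$. If the model is not self-damped, first complete it by Theorem~\ref{th.dec}.3).
\end{enumerate}

\begin{theorem}\label{th.und}
Let $G$ be undirected with maximum degree $\Delta\ge1$. In each self-damped model, Algorithm~1 returns in polynomial time a feasible set of size at most
\[
(2\sqrt\Delta+3)\,\OPT .
\]
If $G$ is planar, the size is also at most $7\,\OPT$. In model W1 with arbitrary self-loops, the same holds with both ratios increased by one.
\end{theorem}

\begin{pf}
The algorithm solves one minimum cut problem and $n$ linear programs, and each program has at most $n+1$ level sets. So it runs in polynomial time.

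\emph{Feasibility.} Each $C\in\mathcal C$ is disjoint from $U$ and has $\partial C\subseteq Z_0$. Consider the region $R_\theta\cup\bigcup_{C\in\mathcal C}C$. Its boundary is contained in $\partial R_\theta\cup Z_0$. A target outside $Z_0$ lies in some $C$. Either $C$ contains a sensor, or it is adjacent to a node of $Z_0\cap R_\theta$, which is a sensor inside the region. Thus $S_{f,\theta}$ is decoupled, and Theorem~\ref{th.dec} applies.

\emph{Comparison with the optimum.} Apply Theorem~\ref{th.dec}.1) to an optimal set $S^*$, obtaining $R$ and $Z$. A path from $U$ to $T$ starts outside $R$ and ends in $R\cup Z$, so it meets $Z$. Therefore
\begin{equation}\label{eq.z0}
|Z_0|\le|Z|\le\OPT .
\end{equation}
Let $c$ and $z$ be the indicator vectors of $R$ and $\partial R$. Put $p_C=1$ if $C$ meets $S^*\cup Z$, and $p_C=0$ otherwise. If $p_C=0$, a target in $C$ has a path in $G[R]$ to a node outside $C$, so $c(\partial C)\ge1$. This is a feasible point of the linear program. Since $|S^*\cup Z|\le2\,\OPT$, the optimal value of the program is at most $(f+2)\OPT$.

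\emph{Rounding.} Now let $c,z,p$ be optimal, and let $\theta$ be uniform on $[0,1/f)$. Lemma~\ref{le.round} gives $\mathbb E|\partial R_\theta|\le f\,z(V)$. If $C$ is light and $p_C<1$, some $v\in\partial C$ has $c_v\ge(1-p_C)/f$. So $\partial C$ misses $R_\theta$ with probability at most $p_C$. Let $h_f$ be the number of heavy components. By (\ref{eq.z0}), some $\theta$ satisfies
\begin{equation}\label{eq.f}
|S_{f,\theta}|\le(f+3)\OPT+h_f .
\end{equation}

Counting the edges at $Z_0$ gives $(f+1)h_f\le\Delta|Z_0|$. For $f=\lfloor\sqrt\Delta\rfloor$ we obtain $h_f\le\sqrt\Delta\,\OPT$, and (\ref{eq.f}) proves the first bound.

If $G$ is planar, take $f=2$ and contract each heavy component to one node. The simple bipartite graph between these nodes and $Z_0$ is planar, so $3h_2\le2(h_2+|Z_0|)$. Hence $h_2\le2\,\OPT$, and (\ref{eq.f}) gives the ratio $7$. The completion in Step~4 adds at most $\OPT$ sensors.
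\end{pf}

Theorems~\ref{th.hard} and \ref{th.und} show that, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for self-damped undirected networks is $\Delta^{1/2\pm o(1)}$ as $\Delta\to\infty$.

\subsection{An Algorithm for the General Case of $\PT$}

For digraphs, Theorem~\ref{th.hard}.2) rules out a ratio depending only on the degrees, unless $\mathrm P=\mathrm{NP}$. We obtain a square-root bound in terms of $n$ instead.

For $v\notin U$, let $D_v$ minimize $|\partial D|$ over the sets $D$ with $v\in D\subseteq V\setminus U$. It is found from a minimum node cut between $U$ and $v$ in which $v$ may not be cut. Put
\[
V_k=\{v\notin U:|\partial D_v|\le k\}.
\]
Consider the following conditions on $c,z\in[0,1]^V$, in addition to (\ref{eq.lp}):
\begin{equation}\label{eq.dir}
\begin{aligned}
&z(V)\le k,\qquad c_v=0\quad(v\notin V_k),\\
&c_t+z_t\ge1\quad(t\in T),\\
&z(W)+c(\partial^+W)\ge1\quad(W\cap T\ne\emptyset).
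\end{aligned}
\end{equation}
The last family can be checked by minimum cuts. Split each node $v$ into an arc $v^{\rm in}\to v^{\rm out}$ of capacity $c_v$, and join $v^{\rm out}$ to a common sink with capacity $z_v$. For $(u,v)\in E$, add an arc $u^{\rm out}\to v^{\rm in}$ of infinite capacity. The family says that each $t^{\rm out}$, $t\in T$, can send one unit of flow to the sink. Thus (\ref{eq.dir}) is solvable in polynomial time.

Let $L=1+\ln m$, and fix a rational $\eta$ with
\[
\frac1{8\sqrt{nL}}\le\eta\le\frac1{4\sqrt{nL}} .
\]

\noindent\textbf{Algorithm 2} (arbitrary $G$). For each $k\in\{1,\dots,n\}$ for which (\ref{eq.lp}) and (\ref{eq.dir}) have a solution, compute one and do the following.
\begin{enumerate}
\item Choose $\theta\in[\eta,2\eta]$ minimizing $|\partial R_\theta|$. Let $Y_0=\{t\in T:z_t\ge1/2\}$.
\item For $t\in T\setminus Y_0$, let $W_t$ be the set of nodes reachable from $t$ in $G[R_\theta]$.
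\item Greedily choose a set $Y_1$ meeting every $W_t$ with $z(W_t)\ge1/2$. Greedily choose $Y_2\subseteq V_k$ meeting $\partial^+W_t$ for all other $t\in T\setminus Y_0$.
\item Put $R=R_\theta\cup\bigcup_{v\in Y_2}D_v$ and
$S_k=\partial R\cup Y_0\cup Y_1\cup Y_2$.
\end{enumerate}
Take a smallest $S_k$, complete it by Theorem~\ref{th.dec}.3), and return it.

\begin{theorem}\label{th.dir}
In model W1, for every digraph and every set of self-loops, Algorithm~2 returns in polynomial time a feasible set of size
\[
O\big(\sqrt{n(1+\ln m)}\big)\cdot\OPT .
\]
\end{theorem}

\begin{pf}
If $t\in T\setminus Y_0$, then $c_t>1/2\ge\theta$, so $t\in W_t$. Suppose that $z(W_t)<1/2$. By (\ref{eq.dir}), $c(\partial^+W_t)>1/2$. Every $v\in\partial^+W_t$ lies outside $R_\theta$, so $c_v\le2\eta$. Therefore
\begin{equation}\label{eq.many}
|\partial^+W_t\cap V_k|\ge\frac1{4\eta}.
\end{equation}
In particular, $Y_2$ exists. Each target outside $Y_0$ has a path in $G[R]$ to $Y_1\cup Y_2$. Hence $S_k$ is decoupled with region $R$.

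For a family of at most $m$ sets, the greedy hitting set has size at most $L$ times the weight of any fractional hitting set \cite{lovasz}. The vector $2z$ is a fractional hitting set for the first family. By (\ref{eq.many}), weight $4\eta$ on each node of $V_k$ is one for the second. Thus $|Y_1|\le2kL$ and $|Y_2|\le4\eta nL$. Also $|Y_0|\le2k$, and $|\partial R|\le k/\eta+k|Y_2|$ by Lemma~\ref{le.round}. Since $L\le n$,
\begin{align*}
|S_k|&\le k/\eta+2k+2kL+4\eta nL(k+1)\\
&=O(k\sqrt{nL}).
\end{align*}

Finally, take $k=\Phi$. Let $z$ and $c$ be the indicator vectors of a smallest decoupled set and of its region. This region has at most $k$ boundary nodes, so it lies in $V_k$. If $W$ contains a target, then either $W$ contains a sensor, or the path from that target to a sensor leaves $W$ through a node of the region. The other conditions in (\ref{eq.lp}) and (\ref{eq.dir}) follow directly from the definition. So $k=\Phi$ is among the values tried. Theorem~\ref{th.dec} gives $\Phi\le2\,\OPT$, and the completion adds at most $\OPT$ sensors.
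\end{pf}

\begin{remark}\label{rem.known}
If $U=\emptyset$, one may take the region $V$. A set is then decoupled exactly when every target has a path to it. The greedy algorithm and Theorem~\ref{th.dec} give the ratio $O(1+\log m)$, in line with \cite{montanari,zhang}. The lower bound in Theorem~\ref{th.hard}.2) exceeds every power of $\log n$, so it is caused by the unknown inputs.
\end{remark}

\section{Illustrative example}\label{sec.ex}

Consider a self-damped undirected star with center $a$. Two leaves $b_1,b_2$ are driven by unknown inputs, and the other $m\ge3$ leaves are the targets.

The minimum separator is $Z_0=\{a\}$. Its removal leaves $m$ target components, so treating them separately would cost $m+1$ sensors. With $f=1$ and $c_a=\gamma$, the least value of the linear program in Algorithm~1 is $2\gamma+m(1-\gamma)$, which is smallest at $\gamma=1$. The region consists of $a$ and the targets, and the resulting placement is $\{a,b_1,b_2\}$. Three sensors, none of them on a target, observe all $m$ targets.

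This is optimal. Suppose that some $b_i$ and some target $t$ are both unmeasured. Take $x_t(\tau)=\exp(A_{tt}\tau)$ and $x_{b_i}=-A_{at}x_t/A_{ab_i}$, and set all other states to zero. This trajectory has zero output. So a feasible set contains all targets or both of $b_1,b_2$. The set $\{b_1,b_2\}$ is not feasible, since the inputs can hold these two states at zero while the rest of the star evolves freely.

\section{Conclusion}\label{sec.con}

We studied sensor placement for target states under dedicated unknown inputs, when every node can be measured at unit cost. Up to a constant factor, it is enough to measure the boundary of an input-free region and to observe the targets inside it. For self-damped undirected networks with independent, symmetric or Laplacian weights, the best polynomial-time ratio is $\Delta^{1/2\pm o(1)}$ unless $\mathrm P=\mathrm{NP}$, and a constant ratio is possible for planar networks. For general digraphs a gap remains between the lower bound $2^{\log^{1-\varepsilon}n}$ and the upper bound $O(\sqrt{n\log n})$. Our algorithms do not cover unequal sensor costs, inaccessible nodes, or non-dedicated inputs that cannot be measured, because the set $Z$ of Theorem~\ref{th.dec} may then be expensive or unavailable.

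\begin{thebibliography}{99}\small

\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol.~19, 1974.

\bibitem{pequito} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.

\bibitem{bouk07} T. Boukhobza, F. Hamelin, and S. Martinez-Martinez, ``State and input observability for structured linear systems: A graph-theoretic approach,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{cheng} R. Cheng, Y. Zhang, A. MD Al, and Y. Xia, ``Minimal sensor placement for generic state and unknown input observability,'' arXiv:2408.09938, 2024.

\bibitem{kahl} D. Kahl, P. Wendland, M. Neidhardt, A. Weber, and M. Kschischo, ``Structural invertibility and optimal sensor node placement for error and input reconstruction in dynamic systems,'' arXiv:1904.11828, 2019.

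\bibitem{lebon} L. C. G. Lebon, J. de Vlas, J. K. Fichte, and C. Altafini, ``A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback,'' arXiv:2610.22735, 2026.

\bibitem{montanari} A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, ``Functional observability and target state estimation in large-scale networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~119, 2022.

\bibitem{zhang} Y. Zhang, T. Fernando, and M. Darouach, ``Functional observability, structural functional observability, and optimal sensor placement,'' \emph{IEEE Trans. Automat. Control}, vol.~70, 2025.

\bibitem{bouk09} T. Boukhobza, F. Hamelin, S. Martinez-Martinez, and D. Sauter, ``Structural analysis of the partial state and input observability for structured linear systems: Application to distributed systems,'' \emph{Eur. J. Control}, vol.~15, 2009.

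\bibitem{bouk10} T. Boukhobza, ``Partial state and input observability recovering by additional sensor implementation: A graph-theoretic approach,'' \emph{Int. J. Syst. Sci.}, vol.~41, 2010.

\bibitem{carr} R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe, ``On the red-blue set cover problem,'' in \emph{Proc. SODA}, 2000.

\bibitem{ds} I. Dinur and S. Safra, ``On the hardness of approximating label-cover,'' \emph{Inform. Process. Lett.}, vol.~89, 2004.

\bibitem{mz} D. Minzer and K. Z. Zheng, ``Near optimal alphabet-soundness tradeoff PCPs,'' in \emph{Proc. STOC}, 2024.

\bibitem{mr} D. Moshkovitz and R. Raz, ``Two-query PCP with subconstant error,'' \emph{J. ACM}, vol.~57, 2010.

\bibitem{laek} B. Laekhanukit, ``Parameters of two-prover-one-round game and the hardness of connectivity problems,'' in \emph{Proc. SODA}, 2014.

\bibitem{iwata} S. Iwata and K. Nagano, ``Submodular function minimization under covering constraints,'' in \emph{Proc. FOCS}, 2009.

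\bibitem{dk} M. Dinitz and R. Krauthgamer, ``Directed spanners via flow-based linear programs,'' in \emph{Proc. STOC}, 2011.

\bibitem{peleg} D. Peleg, ``Approximation algorithms for the Label-Cover$_{\rm MAX}$ and Red-Blue Set Cover problems,'' \emph{J. Discrete Algorithms}, vol.~5, 2007.

\bibitem{secluded} S. Chechik, M. P. Johnson, M. Parter, and D. Peleg, ``Secluded connectivity problems,'' \emph{Algorithmica}, vol.~79, 2017.

\bibitem{pw} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.

\bibitem{murota} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.

\bibitem{menara} T. Menara, D. S. Bassett, and F. Pasqualetti, ``Structural controllability of symmetric networks,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.

\bibitem{goldin} D. Goldin and J. Raisch, ``On the weight controllability of consensus algorithms,'' in \emph{Proc. European Control Conf.}, 2013.

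\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families IV: Bipartite Ramanujan graphs of all sizes,'' \emph{SIAM J. Comput.}, vol.~47, 2018.

\bibitem{cohen} M. B. Cohen, ``Ramanujan graphs in polynomial time,'' in \emph{Proc. FOCS}, 2016.

\bibitem{lovasz} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, 1975.

\end{thebibliography}
\end{document}
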